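# A SHORT EXISTENCE PROOF FOR STRONGLY MONOTONE GENERALIZED SET-VALUED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

We give a short proof of Noor's existence theorem for generalized set-valued variational inequalities in a Hilbert space, under his assumptions of strong monotonicity, Lipschitz continuity and compact values. The proof rests on one monotonicity estimate and uses only one of his four inequalities between the constants. The uniqueness asserted in the original theorem is false in general. We give a counterexample and replace the assertion by a sharp bound on the distance between solutions, which yields uniqueness when the second set-valued operator is single-valued. Noor's convergence theorem is also recovered, under a weaker condition on the step size.

*AMS Subject Classification:* 49J40, 47J20.
*Keywords and phrases:* Variational inequalities, Set-valued operators, Strong monotonicity, Projection method.

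## 1. Introduction.

A variational inequality with a strongly monotone Lipschitz operator can be solved by iterating a projection, an argument that goes back to Lions and Stampacchia [3]. Noor [7] extended this method to a problem involving two set-valued operators $T,V$, a coupling $N$ and a nonlinear map $g$. His main result [7, Theorem 3.1] asserts existence and uniqueness under monotonicity and Lipschitz hypotheses, recalled below as (H), together with four inequalities between the constants. He uses one of them, $\gamma<\alpha$, for uniqueness. The other three serve for existence, by making $u-g(u)+P_K[g(u)-\rho N(w,y)]$ contract. The shortest earlier route to existence that we know is this contraction estimate followed by Nadler's theorem [5], or by its proof, as in [7, Theorem 4.1].

We show that under (H) the estimate behind $\gamma<\alpha$ already gives existence. The point is to measure the steps of the iteration by the increments of $g(u)$ instead of those of $u$. The separate estimate for $u-\rho N(w,y)$, the quadratic inequality in $\rho$ and the three conditions that come from it are then unnecessary. The only added step is the observation that $g$ is onto. We quote nothing beyond the basic properties of the projection and Banach's contraction principle.

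The uniqueness assertion of [7] cannot be proved, because it is false (Example 2.1). Under (H) and $\gamma<\alpha$, our estimate gives a sharp substitute, which reduces to uniqueness when $V$ is single-valued.

The ingredients have known sources. The choice of successive nearest points is Nadler's [5]. Iterations in the variable $g(u)$ are familiar from Noor's work on general variational inequalities, see [8]. Monotonicity of one single-valued map relative to another was used by Pang and Yao [9], and more recently by Anh, Hai and Manh [1]. Closest to our argument is that of Wachsmuth [10, Theorem 3.2 and Lemma 3.3]. For a single-valued problem with a moving set, under a condition of Nesterov and Scrimali [6], he inverts $g$ as we do and proves our inequality (3.2) without the term coming from $V$. He then invokes the existence theorem for variational inequalities. Here one iteration handles both the inequality and the set-valued, possibly nonconvex, term. The fact in Lemma 2.3, needed only for uniqueness, is due to Liu and Li [4]. The papers [4] and [9] are cited from memory, and no proof depends on them.

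Section 2 states the problem, the counterexample and the elementary facts that we use. Section 3 proves the main theorem. Section 4, which is independent of Section 3, treats Noor's algorithm.

## 2. Preliminaries.

Let $H\neq\{0\}$ be a real Hilbert space and $K\subset H$ a nonempty closed convex set. Let $T$ and $V$ assign a nonempty compact subset of $H$ to each point of $H$, and let $g:H\to H$ and $N:H\times H\to H$. By a *triple* we always mean $(u,w,y)$ with $u\in H$, $w\in T(u)$ and $y\in V(u)$. The problem of [7] is to find a triple such that $g(u)\in K$ and

$$\langle N(w,y),g(v)-g(u)\rangle\ge0\qquad\text{for all } v\in H \text{ with } g(v)\in K. \tag{2.1}$$

We write $M$ for the Hausdorff metric.

**Definition 2.1.** *The data satisfy* (H) *if there are positive constants $\alpha,\beta,\eta,\mu,\xi,\sigma,\delta$ such that, for all $u,u',w,w',y,y'\in H$,*

$$\langle N(w,y)-N(w',y),u-u'\rangle\ge\alpha\|u-u'\|^2\quad\text{if } w\in T(u),\ w'\in T(u'),$$

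$$\|N(w,y)-N(w',y')\|\le\beta\|w-w'\|+\eta\|y-y'\|,$$

$$M(T(u),T(u'))\le\mu\|u-u'\|,\qquad M(V(u),V(u'))\le\xi\|u-u'\|,$$

$$\langle g(u)-g(u'),u-u'\rangle\ge\sigma\|u-u'\|^2,\qquad \|g(u)-g(u')\|\le\delta\|u-u'\|.$$

We assume (H) throughout and put

$$L=\beta\mu,\qquad c=\eta\xi,\qquad \kappa=\sqrt{1-2\sigma+\delta^2},\qquad \gamma=L\kappa+c\delta .$$

Theorem 3.1 of [7] asserts that (2.1) is solvable, with $u$ unique, if $\gamma<\alpha$ and some $\rho>0$ satisfies

$$\Big|\rho-\frac BD\Big|<\frac{\sqrt{B^2-k(2-k)D}}{D},\qquad B>\sqrt{k(2-k)D},\qquad \rho c<1-k, \tag{2.2}$$

where $k=2\kappa$, $B=\alpha-(1-k)c$ and $D=L^2-c^2$.

**Example 2.1.** Let $H=K=\mathbb R$, $g=I$, $T(u)=\{u\}$, $N(w,y)=w-y$ and

$$V(u)=[\,u/2-1,\ u/2+1\,].$$

Then (H) holds with $\xi=1/2$ and the other six constants equal to $1$. We have $k=0$ and $\gamma=1/2<\alpha$, and (2.2) holds with $\rho=1$. But (2.1) reduces to $u\in V(u)$, which holds for every $u\in[-2,2]$. Thus uniqueness fails under all the hypotheses of [7].

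The faulty step is [7, (3.10)], where $\|y-y'\|\le M(V(u),V(u'))$ is used for arbitrary $y\in V(u)$ and $y'\in V(u')$. In general this inequality holds only for suitably chosen points, which leads to the next definition.

**Definition 2.2.** *Two triples $(u,w,y)$ and $(u',w',y')$ are matched if*

$$\|w-w'\|\le\mu\|u-u'\|\qquad\text{and}\qquad\|y-y'\|\le\xi\|u-u'\|.$$

Given a triple $(u,w,y)$ and any $u'\in H$, we obtain a matched triple $(u',w',y')$ by taking points of the compact sets $T(u')$ and $V(u')$ nearest to $w$ and $y$.

For two triples, write $\Delta u=u-u'$, $\Delta g=g(u)-g(u')$ and $\Delta N=N(w,y)-N(w',y')$. The hypotheses on $g$ give

$$\sigma\|\Delta u\|\le\|\Delta g\|\le\delta\|\Delta u\|,\qquad \|\Delta u-\Delta g\|\le\kappa\|\Delta u\|, \tag{2.3}$$

the last inequality by expanding the square. If the triples are matched, then (H), applied to $b=N(w,y)-N(w',y)$ and $e=N(w',y)-N(w',y')$, gives

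$$\Delta N=b+e,\qquad\langle b,\Delta u\rangle\ge\alpha\|\Delta u\|^2,\qquad\|b\|\le L\|\Delta u\|,\qquad\|e\|\le c\|\Delta u\|. \tag{2.4}$$

In particular, $\alpha\le L$.

**Lemma 2.1** ([2])**.** *The projection $P_Kz$ of $z\in H$ onto $K$ satisfies $\langle P_Kz-z,x-P_Kz\rangle\ge0$ for all $x\in K$. Consequently*

$$\|P_Kz-P_Kz'\|^2\le\langle P_Kz-P_Kz',z-z'\rangle,$$

*and $P_K$ is nonexpansive.*

**Lemma 2.2.** *If consecutive triples of a sequence $(u_n,w_n,y_n)$ are matched and $\sum\|u_{n+1}-u_n\|<\infty$, then the sequence converges strongly to a triple.*

*Proof.* All three components have summable increments, so they have limits $u,w,y$. Since $\operatorname{dist}(w_n,T(u))\le\mu\|u_n-u\|\to0$ and $T(u)$ is closed, $w\in T(u)$. Likewise $y\in V(u)$. $\square$

**Lemma 2.3.** *If $w,w'\in T(u)$ and $y\in H$, then $N(w,y)=N(w',y)$.*

*Proof.* Let $d=N(w,y)-N(w',y)$ and $0<s<1/L$. Choose $w''\in T(u+sd)$ with $\|w''-w'\|\le\mu s\|d\|$. By monotonicity,

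$$0\le\langle N(w'',y)-N(w,y),d\rangle=\langle N(w'',y)-N(w',y),d\rangle-\|d\|^2\le(Ls-1)\|d\|^2 .$$

Hence $d=0$. $\square$

## 3. Existence theory.

We now prove the main theorem. The conditions (2.2) play no part in it.

**Theorem 3.1.** *Assume* (H) *and $\gamma<\alpha$. Then* (2.1) *has a solution. Any two solutions $(u,w,y)$ and $(u',w',y')$ satisfy*

$$(\alpha-\gamma)\|u-u'\|\le\eta\delta\operatorname{diam}V(u). \tag{3.1}$$

*In particular, $u$ is unique if $V$ is single-valued, or merely single-valued at one solution.*

*Proof.* Put $m=\alpha-\gamma>0$. For matched triples, (2.3) and (2.4) give

$$\langle\Delta N,\Delta g\rangle=\langle b,\Delta u\rangle-\langle b,\Delta u-\Delta g\rangle+\langle e,\Delta g\rangle\ge m\|\Delta u\|^2. \tag{3.2}$$

(a) *Distance between solutions.* Testing each solution against the other in (2.1) and adding, we get $\langle N(w,y)-N(w',y'),\Delta g\rangle\le0$. Choose a triple $(u,\bar w,\bar y)$ matched with $(u',w',y')$. Then (3.2) gives

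$$m\|\Delta u\|^2\le\langle N(\bar w,\bar y)-N(w',y'),\Delta g\rangle\le\langle N(\bar w,\bar y)-N(w,y),\Delta g\rangle .$$

By Lemma 2.3 we may replace $\bar w$ by $w$, so the right side is at most $\eta\delta\|\bar y-y\|\,\|\Delta u\|$. As $y,\bar y\in V(u)$, this proves (3.1).

(b) *Existence.* Let $r=m/(L+c)^2$, and fix $q\in(0,1)$ with $q^2\ge1-rm/\delta^2$. For matched triples, (3.2) and $\|\Delta N\|\le(L+c)\|\Delta u\|$ give

$$\|\Delta g-r\Delta N\|^2\le\|\Delta g\|^2-rm\|\Delta u\|^2\le q^2\|\Delta g\|^2. \tag{3.3}$$

Since $L\kappa\le\gamma<\alpha\le L$, we have $\kappa<1$. By (2.3), the map $v\mapsto v-g(v)+x$ is therefore a contraction for every $x\in H$, and its fixed point solves $g(v)=x$. Thus $g$ is onto.

Start from any triple $(u_0,w_0,y_0)$. Given $(u_n,w_n,y_n)$, choose $u_{n+1}$ with

$$g(u_{n+1})=P_K[g(u_n)-rN(w_n,y_n)], \tag{3.4}$$

and complete it to a triple matched with $(u_n,w_n,y_n)$. Since $P_K$ is nonexpansive, (3.3) yields

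$$\|g(u_{n+1})-g(u_n)\|\le q\,\|g(u_n)-g(u_{n-1})\|\qquad(n\ge1).$$

Hence $\sigma\|u_{n+1}-u_n\|\le q^n\|g(u_1)-g(u_0)\|$, and by Lemma 2.2 the sequence converges to a triple $(u,w,y)$. Passing to the limit in (3.4), we obtain

$$g(u)=P_K[g(u)-rN(w,y)].$$

So $g(u)\in K$, and Lemma 2.1 gives $\langle N(w,y),x-g(u)\rangle\ge0$ for all $x\in K$. This proves (2.1). $\square$

**Remark 3.1.** Example 2.1 and two variants show the scope of the theorem.

I. The solutions $u=2$ and $u'=-2$ give equality in (3.1), so this bound is sharp.

II. If $V$ is replaced by $V(u)=\{u+1\}$, then $\gamma=\alpha=1$. Every triple has $N(w,y)=-1$, so there is no solution. Hence $\gamma<\alpha$ cannot be weakened to $\gamma\le\alpha$.

III. If instead $g$ is replaced by $I/4$, then $\kappa=3/4$ and $\gamma=7/8<\alpha$, so Theorem 3.1 applies. Here $k=3/2$, and (2.2) fails for every $\rho>0$. The existence statement is thus strictly stronger than that of [7, Theorem 3.1].

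## 4. Iterative Algorithms.

The scheme (3.4) requires solving an equation in $g$ at each step. Noor's Algorithm 4.1 is explicit, and [7, Theorem 4.1] states that it converges under (H) and (2.2), without assuming $\gamma<\alpha$. We prove this result as well. For $\rho>0$, put

$$F(u,w,y)=u-g(u)+P_K[g(u)-\rho N(w,y)].$$

**Algorithm 4.1.** Fix $0<\lambda\le1$ and a triple $(u_0,w_0,y_0)$. For $n\ge0$, set

$$u_{n+1}=(1-\lambda)u_n+\lambda F(u_n,w_n,y_n),$$

and complete $u_{n+1}$ to a triple matched with $(u_n,w_n,y_n)$.

The selection rules [7, (4.2), (4.3)] produce matched triples, so every run of Noor's algorithm is included.

**Theorem 4.1.** *Assume* (H)*, let $t=\sqrt{1-2\rho\alpha+\rho^2L^2}$, and suppose that*

$$\theta:=\sqrt{\kappa^2+(t+\rho c)^2}<1. \tag{4.1}$$

*Then the triples of Algorithm 4.1 converge strongly to a solution of* (2.1)*. Condition* (4.1) *holds whenever* (2.2) *does.*

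*Proof.* For two matched triples, put $p=\Delta u-\Delta g$ and $a=\Delta u-\rho\Delta N$. By (2.3) and (2.4),

$$\|p\|\le\kappa\|\Delta u\|,\qquad\|a\|\le\|\Delta u-\rho b\|+\rho\|e\|\le(t+\rho c)\|\Delta u\|.$$

The two values of $F$ differ by $p+d$, where $d$ is the difference of two projections whose arguments differ by $a-p$. Lemma 2.1 gives $\|d\|^2\le\langle d,a-p\rangle$, and therefore

$$\|p+d\|^2\le\|p\|^2+2\langle a,d\rangle-\|d\|^2\le\|p\|^2+\|a\|^2\le\theta^2\|\Delta u\|^2 .$$

It follows that $\|u_{n+1}-u_n\|\le(1-\lambda+\lambda\theta)\|u_n-u_{n-1}\|$ for $n\ge1$. By Lemma 2.2 the sequence converges to a triple, and this triple satisfies $u=F(u,w,y)$. That is, $g(u)=P_K[g(u)-\rho N(w,y)]$, and Lemma 2.1 gives (2.1).

Finally, assume (2.2). Its first inequality forces $D>0$, and squaring it gives $D\rho^2-2B\rho+k(2-k)<0$. This is the same as $t^2<(1-k-\rho c)^2$. As $\rho c<1-k$, we conclude that $\theta\le k+t+\rho c<1$. $\square$
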